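\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newcommand\X{\mathbf X}
\newcommand\x{\mathbf x}
\newcommand\z{\mathbf z}
\newcommand\bR{{\mathbb R}}
\newcommand\e{{\mathbb E}}
\newcommand\p{{\mathbb P}}
\newcommand\cP{{\mathcal P}}
\newcommand\eps{\varepsilon}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\tr}{tr}
\newcommand\pto{\stackrel p\rightarrow}
\renewcommand\le{\leqslant}
\renewcommand\ge{\geqslant}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]

\begin{document}
\begin{center}
\Large A converse to the Marchenko-Pastur theorem\\ for polynomials of bounded degree
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study random matrices with i.i.d.\ columns whose entries are orthonormal polynomials of degree at most $d$ in i.i.d.\ variables having a fixed law with $2d$ moments. Concentration of quadratic forms, which is sufficient for the Marchenko-Pastur theorem, is necessary throughout this class if and only if the variables take at least $2d-1$ values. In that case, given $d\ge2$ and $4d$ moments, the norm alone controls all quadratic forms, with the optimal exponent $1/(2d-2)$.
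\end{abstract}

\section{Introduction}
Given a random vector $\x_p$ in $\bR^p$, form a $p\times n$ matrix $\X_{pn}$ from $n$ independent copies of it. Put $\mu_{pn}=p^{-1}\sum_{i=1}^p\delta_{\lambda_i}$, where $\lambda_1,\ldots,\lambda_p$ are the eigenvalues of $n^{-1}\X_{pn}\X_{pn}^\top$. We fix $p=p(n)$ with $p/n\to c>0$ and take all limits along this sequence. The Marchenko-Pastur theorem holds for $\x_p$ if
\begin{equation}\label{mp}
\p(\mu_{pn}\to\mu_c\text{ weakly})=1,
\end{equation}
where, with $c_\pm=(1\pm\sqrt c)^2$,
\[\mu_c=\max\{1-1/c,0\}\,\delta_0+\frac{\sqrt{(c_+-x)(x-c_-)}}{2\pi cx}\,I(c_-\le x\le c_+)\,dx.\]

Yaskov \cite{Y1} derived \eqref{mp} from the following weakening of the variance condition of Bai and Zhou \cite{BZ} and Pajor and Pastur \cite{PP}. Here $\|\cdot\|$ is the spectral norm.

\smallskip\noindent
(A) If $A_p$ are complex $p\times p$ matrices with $\|A_p\|\le1$, then $(\x_p^\top A_p\x_p-\tr A_p)/p\pto0$.

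\smallskip\noindent
For independent standardized entries, he showed that (A) is the Lindeberg condition. He also noted that (A) always holds for orthonormal linear forms in i.i.d.\ standardized variables.

In general, (A) is not necessary. Adamczak's example (see \cite{A} and the introduction of \cite{Y2}) is a Gaussian vector placed on one half of the coordinates, the half being chosen by a fair coin. For orthonormal entries, \eqref{mp} does force concentration of the norm and of the quadratic form given by an independent resolvent \cite{Y2}. To recover all of (A), the converse theorems of Yaskov \cite{Y2} and Xie \cite{X} assume the Marchenko-Pastur theorem for every projection of $\x_p$, of all proportional ranks in \cite{Y2} and of one such rank in \cite{X}.

Among nonlinear polynomial entries, the best studied are those of the random tensor model, where (A) was verified by Bryson, Vershynin, and Zhao \cite{BVZ} and Yaskov \cite{Y3}, even for growing degree. For Gaussian variables, two general facts are relevant. Squares of multiple Wiener integrals are nonnegatively correlated (see Nourdin and Rosi\'nski \cite{NR}). Hence $\var(\x_p^\top A\x_p)\le\|A\|^2\var(\x_p^\top\x_p)$ for real symmetric $A$ if all entries lie in a single Wiener chaos. Also, Herry, Malicet, and Poly \cite{HMP} proved that limits in law of Gaussian polynomials of bounded degree are again such polynomials. Since a bounded Gaussian polynomial is constant, their theorem can be used to pass, without a rate, from concentration of the norm to (A) in the Gaussian case.

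This note determines when (A) can be weakened for arbitrary orthonormal polynomials of bounded degree in i.i.d.\ variables. We assume only the moments that make these polynomials square integrable. The answer depends on the law of the variables only through the size of its support. Above an explicit threshold, \eqref{mp} by itself implies (A), and even concentration of all Lipschitz functions. We construct examples showing that the threshold and the accompanying rate are exact, and that the degree cannot be allowed to grow.

\section{Main results}
Let $\eps_1,\eps_2,\ldots$ be i.i.d.\ with $\e\eps_1=0$ and $\e\eps_1^2=1$. Their law does not depend on $p$, and $m\in\{2,3,\ldots,\infty\}$ is the number of points in its support. Fix integers $1\le r\le d$ such that
\[\e\eps_1^{2r}<\infty\quad\text{and}\quad r<m,\qquad\text{and put}\quad \ell=\min\{r,d-1\}.\]
A polynomial has \emph{type} $(d,r)$ if its total degree is at most $d$ and its degree in each variable is at most $r$. Let $\cP_{d,r}$ be the $L_2$-closure of the set of polynomials of type $(d,r)$ in $\eps_1,\eps_2,\ldots$ Nothing is lost by taking $r<m$, since on $m$ points every power reduces to powers below $m$.

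Call $D$ a \emph{normalized operator} of order $k\ge1$ if it is a finite sum
\[D=\sum T(i_1,\ldots,i_k)\,\partial_{i_1}\cdots\partial_{i_k}\quad\text{with real coefficients and}\quad\sum T(i_1,\ldots,i_k)^2\le1,\]
where $\partial_i$ is the derivative in the $i$-th variable. These operators extend to $\cP_{d,r}$ by continuity (see Lemma \ref{tech}(1)) and act on vectors entrywise. Writing $|\cdot|$ for the Euclidean norm, we introduce three more conditions.

\smallskip\noindent
(N) $|\x_p|^2/p\pto1$.\\
(D) $\sup_D\e|D\x_p|^2=o(p)$, where $D$ runs over all normalized operators.\\
(L) $\sup_\varphi\var\varphi(\x_p)=o(p)$, where $\varphi$ runs over all $1$-Lipschitz functions on $\bR^p$.

\begin{theorem}\label{t1}
Let $m>2\ell$, and let each $\x_p$ have orthonormal entries in $\cP_{d,r}$. Then \eqref{mp}, {\rm(A)}, {\rm(N)}, {\rm(D)}, and {\rm(L)} are equivalent.
\end{theorem}

\begin{theorem}\label{t2}
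Let $m\le2\ell$. Then there are $\x_p$ with centred orthonormal entries in $\cP_{d,r}$ such that \eqref{mp} holds and $\e\big||\x_p|^2/p-1\big|=O(p^{-1/2})$, but {\rm(A)} fails.
\end{theorem}

Thus, for polynomials of degree at most $d$ in variables with $2d$ moments, (A) is necessary exactly when $m\ge2d-1$. For multilinear polynomials ($r=1$) of any fixed degree $d\ge2$, two moments suffice, and the only exceptions are the two-point laws. For $d=1$, condition (D) always holds (see Lemma \ref{key}), which gives back the linear case in \cite{Y1}.

Condition (D) takes the place of the Lindeberg condition and can be read off from the coefficients of the entries. It is close in spirit to the directional influences of \cite{HMP}. Condition (L) is a weak form of the concentration hypothesis used by El Karoui \cite{EK}.

The next theorem gives the exact rate in the implication (N)$\Rightarrow$(A).

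\begin{theorem}\label{t3}
Let $d\ge2$, $m>2\ell$, and $\e\eps_1^{4r}<\infty$. There is $C_0>0$, depending only on $d$ and the law of $\eps_1$, with the following properties.

$(1)$ If $\x_p$ has orthonormal entries in $\cP_{d,r}$ and $\e\big||\x_p|^2/p-1\big|\le\delta$, then
\[\frac1p\Big(\e|\x_p^\top A\x_p-\tr A|^2\Big)^{1/2}\le C_0\,(\delta+p^{-1/2})^{1/(2d-2)}\quad\text{whenever }\|A\|\le1.\]

$(2)$ If $C_0p^{-1/2}\le\delta\le1$, then there are $\x_p$ as in $(1)$ and a coordinate projection $\Pi$ with
\[\frac1p\,\e|\x_p^\top\Pi\x_p-\tr\Pi|\ge C_0^{-1}\delta^{1/(2d-2)}.\]
\end{theorem}

In particular, if $|\x_p|^2$ has fluctuations $O(\sqrt p)$, as it does for independent entries, then a quadratic form can have fluctuations of order $p^{1-1/(4d-4)}$, but no larger. This applies to Gaussian variables too, so the bound for a single Wiener chaos does not extend to sums of chaoses.

Finally, no law of $\eps_1$ allows the degree in Theorem \ref{t1} to grow.

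\begin{proposition}\label{p}
For any positive integers $d_p\to\infty$, there are $\x_p$ with centred orthonormal entries in $\cP_{d_p,1}$ such that \eqref{mp} holds but {\rm(A)} fails.
\end{proposition}

\noindent{\bf Remark.} Under the assumptions of Theorem \ref{t1}, the Marchenko-Pastur theorem is hereditary. If it holds for $\x_p$, then it holds, with parameter $c'$, for $B_n\x_p$ whenever $B_n$ are $q\times p$ matrices with orthonormal rows and $q/n\to c'>0$. Indeed, (A) passes to $B_n\x_p$. So in this class the hypothesis on projections in \cite{Y2} follows from \eqref{mp}.

\section{Proofs}
Below, $C$ denotes constants that depend only on $d$ and the law of $\eps_1$. Polynomials have an arbitrary finite number $N$ of variables and take values in Euclidean spaces of arbitrary dimension. They are differentiated formally, and under the sign $\e$ they are evaluated at $\eps=(\eps_1,\ldots,\eps_N)$. We use $|\cdot|$ for the Euclidean norm of any array and put $\|f\|_2=(\e|f|^2)^{1/2}$. For $I=(i_1,\ldots,i_k)\in[N]^k$, let $\partial_I=\partial_{i_1}\cdots\partial_{i_k}$, and let $\nabla^kf=(\partial_If)_{I\in[N]^k}$. Set
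\[\theta(f)=\sup\{\|Df\|_2:\ D\text{ is a normalized operator}\}.\]
Theorem \ref{t1} rests on two lemmas, which we prove after deducing it from them.

\begin{lemma}\label{key}
Let $m>2\ell$, and let $f$ be an $\bR^p$-valued polynomial of type $(d,r)$ with $\|\e ff^\top\|\le1/p$. Put $\tau=\e\big||f|^2-1\big|+p^{-1/2}$. Then $\theta(f)\le C\tau^{1/(2d-2)}$ if $d\ge2$, and $\theta(f)\le Cp^{-1/2}$ if $d=1$.
\end{lemma}

\begin{lemma}\label{lip}
For each $\gamma>0$ there is $C_\gamma$, depending only on $\gamma$, $d$, and the law of $\eps_1$, such that $\var\varphi(f)\le\gamma+C_\gamma\theta(f)$ for all $f$ of type $(d,r)$ with $\|f\|_2\le1$ and all $1$-Lipschitz $\varphi$.
\end{lemma}

\begin{proof}[\bf Proof of Theorem \ref{t1}]
We show that (A) $\Rightarrow$ \eqref{mp} $\Rightarrow$ (N) $\Rightarrow$ (D) $\Rightarrow$ (L) $\Rightarrow$ (A). The first implication is Theorem 2.1 in \cite{Y1}. The second holds for all $\x_p$ with $\e\x_p\x_p^\top=I_p$, by Lemma 3.2 in the arXiv version of \cite{Y2}.

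Put $f=\x_p/\sqrt p$ and $f_N=\e(f\,|\,\eps_1,\ldots,\eps_N)$. Then $f_N$ is a polynomial of type $(d,r)$, $\|\e f_Nf_N^\top\|\le1/p$ by Jensen's inequality, and $f_N\to f$ in $L_2$. The seminorm $\theta$ is $L_2$-continuous by Lemma \ref{tech}(1) below. Hence Lemmas \ref{key} and \ref{lip} extend to $f$. Since $\e|f|^2=1$, condition (N) gives $\e\big||f|^2-1\big|=2\,\e\max\{1-|f|^2,0\}\to0$. So Lemma \ref{key} yields (N) $\Rightarrow$ (D), and Lemma \ref{lip} yields (D) $\Rightarrow$ (L).

Assume (L). Let $A_p$ be real symmetric positive semi-definite with $\|A_p\|\le1$, and put $Y=|A_p^{1/2}f|$. Then $\var Y\to0$ and $\e Y^2=\tr A_p/p\le1$, whence $Y^2-\e Y^2\pto0$. This gives (A), because the symmetric part of a complex contraction is a combination of four such matrices with coefficients $\pm1,\pm i$.
\end{proof}

We next collect some bounds that do not depend on $N$ or on the dimension. As in Adamczak and Wolff \cite{AW}, polynomials are described through their expected derivatives. Let $\rho_j$ be the supremum of $\|Df\|_2$ over normalized operators of order $j$. Thus $\theta(f)=\max_j\rho_j$, and $\rho_j=0$ for $j>d$.

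\begin{lemma}\label{tech}
Let $f$ have type $(d,r)$, let $F$ have type $(2d,2r)$, and let $k\ge0$.

$(1)$ $\|\nabla^kf\|_2\le C\|f\|_2$. In particular, $\theta(f)\le C\|f\|_2$.

$(2)$ If $\e\eps_1^{4r}<\infty$, then $\|F-\e F\|_2\le C\sum_{j=1}^{2d}|\e\nabla^jF|$.

$(3)$ If $F$ is real-valued, $d\ge2$, and $m>2\ell$, then
\[|\e\nabla^kF|\le C\big(\e|F|+|\e\nabla^{2d-1}F|+|\e\nabla^{2d}F|\big).\]

$(4)$ If $j\ge1$ and $A$ is a real matrix with $\|A\|\le1$, then
\[\sum_{I\in[N]^j}\sum_{K\in[N]^k}\big(\e\langle A\partial_If,\partial_Kf\rangle\big)^2\le C\rho_j^2\|f\|_2^2.\]
\end{lemma}

\begin{proof}
Define the Appell polynomials by $h_0=1$, $h_j'=h_{j-1}$, and $\e h_j(\eps_1)=0$ for $1\le j\le2r$. For a multi-index $\alpha$, put $h_\alpha(t)=\prod_ih_{\alpha_i}(t_i)$ and $\partial^\alpha=\prod_i\partial_i^{\alpha_i}$. Since $\e\partial^\beta h_\alpha=I(\alpha=\beta)$, we have the polynomial identity
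\begin{equation}\label{app}
F=\sum_\alpha(\e\partial^\alpha F)\,h_\alpha.
\end{equation}
Up to a factor between $1$ and $k!$, $|\e\nabla^kF|^2$ is the sum of $|\e\partial^\alpha F|^2$ over $\alpha$ with $\sum\alpha_i=k$.

Let $(\xi_{i1},\ldots,\xi_{is})$, $i\ge1$, be i.i.d.\ centred vectors with covariance matrix $\Sigma$. Put $\xi_{i0}=1$ and $\xi_\alpha=\prod_i\xi_{i\alpha_i}$, where $\alpha_i\le s$ and $\sum\alpha_i\le2d$. The Gram matrix of the $\xi_\alpha$ is block diagonal, with one block for each support $\{i:\alpha_i>0\}$. Each block is a principal submatrix of $\Sigma^{\otimes j}$ for some $j\le2d$. Therefore
\begin{equation}\label{riesz}
b_1\sum_\alpha|c_\alpha|^2\le\e\Big|\sum_\alpha c_\alpha\xi_\alpha\Big|^2\le b_2\sum_\alpha|c_\alpha|^2
\end{equation}
for all vectors $c_\alpha$. Here $b_1,b_2$ depend only on $d$ and $\Sigma$, and $b_1>0$ if $\Sigma$ is nonsingular.

Take $\xi_{ij}=h_j(\eps_i)$. With $s=2r$, \eqref{app} and \eqref{riesz} give (2). With $s=r$, the matrix $\Sigma$ is nonsingular because $r<m$. So $\|f\|_2^2$ is comparable to $\sum_{j\ge0}|\e\nabla^jf|^2$. Applying this to both $f$ and $\nabla^kf$, we get (1).

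For (3), split $\bR$ into $2\ell+1$ intervals, each containing $\eps_1$ with positive probability. This is possible since $m>2\ell$. Let $\omega_i$ be the interval that contains $\eps_i$, and take $\xi_{ij}=\e(h_j(\eps_i)\,|\,\omega_i)$, $j\le2r$. A polynomial with zero conditional mean on every interval has a root in every interval, so it is zero if its degree is at most $2\ell$. Hence $\xi_{i1},\ldots,\xi_{i,2\ell}$ are linearly independent. Now
\[\bar F=\e(F\,|\,\omega_1,\ldots,\omega_N)=\sum_\alpha(\e\partial^\alpha F)\,\xi_\alpha\]
is a sum of functions, each depending on at most $2d$ of the i.i.d.\ finitely valued variables $\omega_i$. For such sums, hypercontractivity bounds the $L_2$-norm by the $L_1$-norm times a constant depending only on $d$ and the law of $\omega_1$ (see Chapter 10 in \cite{O}). Thus $\|\bar F\|_2\le C\e|F|$.

Write $\bar F=F_1+F_2$, where $F_2$ contains the terms with $\max_i\alpha_i>2\ell$. Such terms occur only if $r=d$, and they have $\sum\alpha_i\ge2d-1$. By \eqref{riesz} with $s=2r$, both $\|F_2\|_2$ and the Euclidean norm of the coefficients of $F_2$ are at most $C(|\e\nabla^{2d-1}F|+|\e\nabla^{2d}F|)$. By \eqref{riesz} with $s=2\ell$, the coefficients of $F_1$ have norm at most $C\|F_1\|_2\le C(\|\bar F\|_2+\|F_2\|_2)$. This proves (3).

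In (4), fix $K$. By duality, the sum over $I$ equals $\sup_D(\e\langle ADf,\partial_Kf\rangle)^2$, where $D$ runs over normalized operators of order $j$. This is at most $\rho_j^2\|\partial_Kf\|_2^2$. It remains to sum over $K$ and use (1).
\end{proof}

By the Leibniz rule, $\e\nabla^k\langle Af,f\rangle$ is a sum of $2^k$ arrays. In each of them, one of the two factors carries at least $k/2$ derivatives. So Lemma \ref{tech}(4), applied to $A$ or $A^\top$, gives
\begin{equation}\label{quad}
|\e\nabla^k\langle Af,f\rangle|\le C\|f\|_2\max_{j\ge k/2}\rho_j,\qquad 1\le k\le2d,\quad\|A\|\le1.
\end{equation}

\begin{proof}[\bf Proof of Lemma \ref{key}]
In one variable, a sum of squares of polynomials is constant only if each polynomial is, as one sees from the leading coefficients. To make this argument uniform in $N$, we replace the degree by the number of factors in a differential operator. Put $\theta_0=1$ and
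\[\theta_q=\sup\|D_1\cdots D_qf\|_2,\qquad q\ge1,\]
where $D_1,\ldots,D_q$ run over normalized operators of arbitrary orders. A product of normalized operators is normalized, and $\|f\|_2\le1$. Hence $\theta_q\le\theta_1=\theta(f)\le C$ for $q\ge1$.

If $D$ is normalized of order $d$, then $Df$ is a constant vector $y$. By Lemma \ref{tech}(1),
\[|y|^2=D\langle f,y\rangle\le C\|\langle f,y\rangle\|_2\le C|y|p^{-1/2}.\]
A product of $q\ge d$ operators has order at least $d$, so
\begin{equation}\label{top}
\theta_q\le\rho_d\le Cp^{-1/2},\qquad q\ge d.
\end{equation}
This settles the case $d=1$. Let $d\ge2$ and $F=|f|^2-1$. By \eqref{quad} and \eqref{top}, $|\e\nabla^kF|\le Cp^{-1/2}$ for $k=2d-1,2d$. Lemma \ref{tech}(3) now shows that
\begin{equation}\label{small}
\big|\e D|f|^2\big|\le C\tau\quad\text{for every normalized operator }D.
\end{equation}

The main step is the inequality
\begin{equation}\label{rec}
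\theta_q^2\le C\beta_q,\qquad\text{where}\quad\beta_q=\tau+\sum_{j=1}^q\theta_{q+j}\theta_{q-j},\quad 1\le q\le d-1.
\end{equation}
We first derive the lemma from it. By \eqref{top}, the terms of $\beta_q$ with $q+j\ge d$ are at most $C\tau$. So there is a constant $\Lambda\ge2$ such that, for each $1\le q\le d-1$,
\[\theta_q^2\le\Lambda\tau\qquad\text{or}\qquad\theta_q^2\le\Lambda\theta_{q+j}\theta_{q-j}\ \text{ for some }1\le j\le\min\{q,d-1-q\}.\]
Let $M=\max_{1\le i\le d-1}\Lambda^i\theta_i^{1/i}$, and let the maximum be attained at $i=q$. We may assume that $M>0$. Then $\theta_i\le M^i\Lambda^{-i^2}$ for $0\le i\le d-1$, with equality at $i=q$. For $j$ as above,
\[\theta_{q+j}\theta_{q-j}\le M^{2q}\Lambda^{-2q^2-2j^2}\le\Lambda^{-2}\theta_q^2,\]
which rules out the second alternative. Since $\tau\le3$, we get
\[\theta_1\le M\le\Lambda^q(\Lambda\tau)^{1/(2q)}\le C\tau^{1/(2d-2)}.\]

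It remains to prove \eqref{rec}. Operators of order above $d$ annihilate $f$ and can be ignored. Let $D_1,\ldots,D_{2q}$ be normalized operators of orders $k_i\le d$ with coefficients $T_i$. Expand $\e D_1\cdots D_{2q}\langle f,f\rangle$ by the Leibniz rule. There is one term for each way of sending the $k_1+\cdots+k_{2q}$ derivatives to the left or to the right copy of $f$, so the number of terms is at most $2^{2d^2}$. In a given term, call $D_i$ \emph{left} if all its derivatives go to the left, \emph{right} if they all go to the right, and \emph{split} otherwise. Let $u,v,w$ be the numbers of left, right, and split operators, so that $u+v+w=2q$. The terms with $u=v=q$ add up to
\[B(D_1,\ldots,D_{2q})=\sum_{J\subset[2q],\ \#J=q}\e\Big\langle\prod_{i\in J}D_if,\ \prod_{i\notin J}D_if\Big\rangle.\]

Consider any other term. By symmetry we may assume that $u\ge v$, and then $v<q$. For a split $D_i$, write the argument of $T_i$ as $(I,K_i)$, where $I$ lists the indices going to the left and $K_i$ those going to the right. Put $\lambda_i(K_i)=(\sum_IT_i(I,K_i)^2)^{1/2}$. Since $I$ is not empty, $\sum_IT_i(I,K_i)\partial_I$ is $\lambda_i(K_i)$ times a normalized operator. Let $K\in[N]^k$ be the concatenation of the $K_i$ over all split operators, and let $\lambda(K)=\prod_i\lambda_i(K_i)$. (If $w=0$, then $k=0$ and $\lambda=1$.) Then $\sum_K\lambda(K)^2\le1$, and our term equals
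\[\sum_K\lambda(K)\,\e\langle L_Kf,\partial_KRf\rangle,\]
where $L_K$ is a product of $u+w=2q-v$ normalized operators and $R$ is the product of the $v$ right operators. By the Cauchy-Schwarz inequality and Lemma \ref{tech}(1), its absolute value is at most
\[\theta_{2q-v}\sum_K\lambda(K)\|\partial_KRf\|_2\le\theta_{2q-v}\|\nabla^kRf\|_2\le C\theta_{2q-v}\theta_v\le C\beta_q.\]
The sum of all terms is bounded by \eqref{small}. Hence $|B(D_1,\ldots,D_{2q})|\le C\beta_q$.

Now fix normalized $D_1,\ldots,D_q$ of orders at most $d$, and put $D_\sigma=\sum_{i=1}^q\sigma_iD_i$ for $\sigma\in\{-1,1\}^q$. As $B$ is multilinear,
\[\binom{2q}q\|D_\sigma^qf\|_2^2=B(D_\sigma,\ldots,D_\sigma)\le q^{2q}C\beta_q.\]
The operators commute, so the polarization identity
\[q!\,D_1\cdots D_q=2^{-q}\sum_\sigma\sigma_1\cdots\sigma_qD_\sigma^q\]
applies. It gives $\|D_1\cdots D_qf\|_2^2\le C\beta_q$, which is \eqref{rec}.
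\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lip}]
Write $\theta=\theta(f)$. We may assume that $\theta>0$, since otherwise $f$ is constant. Suppose first that $\eps_1$ is bounded. We show that $\var\varphi(f)\le C\theta$ in this case.

Let $\Delta_i$ be the increment of $f(\eps)$ when $\eps_i$ is replaced by an independent copy $\eps_i'$, and let $\Gamma=(\langle\Delta_i,\Delta_j\rangle)_{i,j\le N}$. By Taylor's formula, $\Delta_i=\sum_{a=1}^r(\eps_i'-\eps_i)^a\partial_i^af/a!$. Hence
\[|\Gamma|^2\le C\sum_{a,b=1}^r|F_{ab}|^2,\qquad\text{where}\quad F_{ab}=\big(\langle\partial_If,\partial_Kf\rangle\big)_{I\in[N]^a,\,K\in[N]^b}.\]
The polynomial $F_{ab}$ has type $(2d,2r)$. Since $a\ge1$, the Leibniz rule and Lemma \ref{tech}(4) give $|\e\nabla^kF_{ab}|\le C\theta$ for $0\le k\le2d$. By Lemma \ref{tech}(2), $\e|\Gamma|^2\le C\theta^2$.

As $f(\eps)$ is bounded, we may take $\varphi$ bounded. For $t>0$, consider the Lasry-Lions regularization
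\[\psi(x)=\sup_y\inf_z\Big(\varphi(x+y+z)+\frac{|z|^2}{4t}-\frac{|y|^2}{2t}\Big).\]
It is $1$-Lipschitz, satisfies $|\psi-\varphi|\le t$, and has a $(1/t)$-Lipschitz gradient \cite{LL}. Therefore
\[\frac12\sum_i\big(\psi(f+\Delta_i)-\psi(f)\big)^2\le\sum_i\langle\nabla\psi(f),\Delta_i\rangle^2+\frac1{4t^2}\sum_i|\Delta_i|^4\le|\Gamma|+\frac{|\Gamma|^2}{4t^2}.\]
By the Efron-Stein inequality, $\var\varphi(f)\le2t^2+2\var\psi(f)\le2t^2+C(\theta+\theta^2/t^2)$. Taking $t^2=\theta$ proves the claim.

Now let $\eps_1$ be unbounded, and fix $b>0$. The conditional law of $\eps_1$ given $|\eps_1|>b$ has the same first $2r$ moments as some finitely supported law (Tchakaloff's theorem, see \cite{BT}). Put $\tilde\eps_i=\eps_i$ if $|\eps_i|\le b$, and otherwise draw $\tilde\eps_i$ independently from that law. The variables $\tilde\eps_i$ are i.i.d., bounded, and have the same first $2r$ moments as $\eps_i$. So they give the same $h_j$, $\|f\|_2$, and $\theta$. They also take more than $r$ values, since $\e P(\tilde\eps_1)^2=\e P(\eps_1)^2>0$ for every nonzero $P$ of degree at most $r$. By the bounded case, $\var\varphi(f(\tilde\eps))\le C(b)\theta$. Moreover,
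\[\kappa_b=\max_{j\le r}\e\big(h_j(\eps_1)-h_j(\tilde\eps_1)\big)^2\le4\max_{j\le r}\e h_j(\eps_1)^2I(|\eps_1|>b)\to0,\qquad b\to\infty.\]
Replacing one factor at a time, we get $\e(h_\alpha(\eps)-h_\alpha(\tilde\eps))^2\le C\kappa_b$ for all $h_\alpha$ of type $(d,r)$. These differences are orthogonal when the supports differ, and at most $r^d$ multi-indices share a support. By \eqref{app} and \eqref{riesz},
\[\e|f(\eps)-f(\tilde\eps)|^2\le C\kappa_b\sum_\alpha|\e\partial^\alpha f|^2\le C\kappa_b,\]
with $C$ independent of $b$. Thus $\var\varphi(f(\eps))\le2C\kappa_b+2C(b)\theta$, and it suffices to take $b$ large.
\end{proof}

All our examples are variants of Adamczak's block construction. Fix positive $\pi_1,\ldots,\pi_J$ with sum $1$. Split $\{1,\ldots,p\}$ into $J$ blocks of sizes $p_j=\pi_jp+O(1)$, and let $\Pi_j$ be the corresponding coordinate projections. Let $U_1,\ldots,U_J$ be functions of $\eps_1,\ldots,\eps_N$ with $\e U_j^2=1$, where $N$ and the $U_j$ may depend on $p$. Define
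\begin{equation}\label{block}
\x_p=V\z,\qquad V=\sum_{j=1}^JU_j\Pi_j,\qquad\z=(\eps_{N+1},\ldots,\eps_{N+p})^\top,\qquad W=\sum_{j=1}^J\pi_jU_j^2.
\end{equation}
The entries of $\x_p$ are centred and orthonormal. By the law of large numbers,
\begin{equation}\label{lln}
\e\big|\x_p^\top\Pi_j\x_p/p-\pi_jU_j^2\big|=\e\big||\Pi_j\z|^2/p-\pi_j\big|\to0,
\end{equation}
and this quantity is $O(p^{-1/2})$ if $\e\eps_1^4<\infty$. In particular, (A) fails unless $U_1^2\pto1$. The next lemma is of the same kind as the results of \cite{A}. We prove it by the resolvent argument of \cite{Y1}, applied to each block.

\begin{lemma}\label{bl}
If $W\pto1$, then \eqref{mp} holds for the vectors \eqref{block}.
\end{lemma}

\begin{proof}
Since $W\ge0$ and $\e W=1$, we have $W\to1$ in $L_1$. Hence $U_j^2$ and, by \eqref{lln}, $|\x_p|^2/p$ are uniformly integrable. Fix $\eta>0$ and put $G=(n^{-1}\X_{pn}\X_{pn}^\top+\eta I_p)^{-1}$. Let $\x_p$ be the last column of $\X_{pn}$, and let $G'$ be defined as $G$ with this column removed. Removing a column changes such a resolvent by a matrix of rank at most one and norm at most $1/\eta$. So, by the bounded differences inequality, $\tr(\Pi_jG)/p_j$ and $\tr(\Pi_jG')/p_j$ are both $g_j+o(1)$ a.s., where $g_j=\e\tr(\Pi_jG)/p_j\in[0,1/\eta]$.

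Exchangeability of the columns and the Sherman-Morrison formula give
\[p_j(1-\eta g_j)=\e\,\x_p^\top G\Pi_j\x_p=\e\frac{\x_p^\top G'\Pi_j\x_p}{1+\x_p^\top G'\x_p/n}.\]
The vector $\z$ satisfies (A) by Proposition 2.1 in \cite{Y1}. It is independent of $(V,G')$, and $\|V\|$ is bounded in probability. Conditioning on $(V,G')$, we get $\x_p^\top G'\Pi_j\x_p/p_j-U_j^2g_j\pto0$. The fraction above is at most $|\x_p|^2/\eta$ in absolute value, so uniform integrability yields
\[1-\eta g_j=\e\frac{U_j^2g_j}{1+c\sum_i\pi_iU_i^2g_i}+o(1).\]
The sum in the denominator lies between $W\min_ig_i$ and $W\max_ig_i$. Choosing $j$ with the largest and then with the smallest $g_j$, we obtain
\[\Psi(\max_ig_i)\le1+o(1),\qquad\Psi(\min_ig_i)\ge1+o(1),\qquad\text{where}\quad\Psi(g)=\eta g+\frac g{1+cg}.\]
Since $\Psi'\ge\eta$ on $[0,\infty)$, all $g_j$ tend to the positive root of $\Psi=1$. This root is $\int(\lambda+\eta)^{-1}\mu_c(d\lambda)$. Thus, almost surely, the Stieltjes transform of $\mu_{pn}$ converges to that of $\mu_c$ at all negative rational points, and \eqref{mp} follows.
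\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{t2}]
As $2\le m\le2\ell$, there is a monic polynomial $Q$ of degree $2\ell\ge2$ that vanishes on the support of $\eps_1$. Let $t_0$ be a point of this support. Choose $a>0$ so small that $1+aQ>0$ on $\bR$. Then $(t-t_0)^2/(1+aQ(t))$ is bounded. So for $P_1(t)=b(t-t_0)$ with small $b>0$, the polynomial $1+aQ-P_1^2$ is positive on $\bR$. It can therefore be written as $P_2^2+P_3^2$ with real polynomials of degree at most $\ell$. Consequently,
\[P_1(\eps_1)^2+P_2(\eps_1)^2+P_3(\eps_1)^2=1\quad\text{a.s.},\]
while $P_1(\eps_1)^2$ is not a.s.\ constant.

Put $\pi_j=\e P_j(\eps_1)^2$, discard any $j$ with $\pi_j=0$, and take $N=1$ and $U_j=P_j(\eps_1)/\sqrt{\pi_j}$ in \eqref{block}. The entries of $\x_p$ have type $(\ell+1,\ell)$, so they lie in $\cP_{d,r}$. Since $W=1$ a.s., Lemma \ref{bl} gives \eqref{mp}. The bound on the norm and the failure of (A) follow from \eqref{lln}.
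\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{t3}]
In part (1), it is enough to consider real $A$. Let $f_N$ be as in the proof of Theorem \ref{t1}. By Lemma \ref{tech}(2), \eqref{quad}, and Lemma \ref{key},
\[\var\langle Af_N,f_N\rangle\le C\theta(f_N)^2\le C\Big(\e\big||f_N|^2-1\big|+p^{-1/2}\Big)^{1/(d-1)}.\]
As $N\to\infty$, $\langle Af_N,f_N\rangle\to\x_p^\top A\x_p/p$ in $L_1$, and Fatou's lemma gives (1).

For part (2), put $q=d-1$. We use the Butterworth polynomial from filter design,
\[Z(t)=\prod_\zeta(1-t/\zeta),\]
where $\zeta$ runs over the $q$ roots of $1+\zeta^{2q}$ in the upper half-plane. This set of roots is invariant under $\zeta\mapsto-\bar\zeta$. So for real $t$ we have $|Z(t)|^2=1+t^{2q}$ and $Z(-t)=\overline{Z(t)}$. The real polynomial $P=\operatorname{Re}Z+\operatorname{Im}Z$ has degree at most $q$ and satisfies
\[P(t)^2+P(-t)^2=2(1+t^{2q}),\qquad P(0)=1,\qquad P'(0)=\sum_\zeta\operatorname{Im}\zeta>0.\]
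Let $g$ be standard normal and $s>0$. Put $Q_1(t)=P(st)/\sigma$ and $Q_2(t)=P(-st)/\sigma$, where $\sigma^2=\e P(sg)^2=1+s^{2q}\e g^{2q}$. Then $\e Q_j(g)^2=1$, and $\e|Q_1(g)^2-1|=2P'(0)s\,\e|g|+O(s^2)$ as $s\to0$. Hence there are $s_0,C_1>0$, depending only on $d$, such that $U_j=Q_j(g)$ satisfy
\begin{equation}\label{two}
\e\Big|\frac{U_1^2+U_2^2}2-1\Big|<C_1s^{2q}\qquad\text{and}\qquad\e|U_1^2-1|>s/C_1
\end{equation}
whenever $0<s\le s_0$.

We now pass from $g$ to the variables $\eps_i$. For $N\ge q$, the polynomials
\[S_{aN}=\binom Na^{-1/2}\sum_{i_1<\cdots<i_a\le N}\eps_{i_1}\cdots\eps_{i_a},\qquad0\le a\le q,\]
are orthonormal and have type $(q,1)$. As $N\to\infty$, they converge jointly in distribution to $H_a(g)$, where $H_a$ are the orthonormal Hermite polynomials (see Rubin and Vitale \cite{RV}). Indeed, Newton's identities express them through the sums $N^{-j/2}\sum_{i\le N}\eps_i^j$, which tend to $g$, $1$, and $0$ for $j=1$, $j=2$, and $j\ge3$, respectively. Expand $Q_j$ in the $H_a$ and replace each $H_a$ by $S_{aN}$. This gives $U_{jN}$ of type $(q,1)$ with $\e U_{jN}^2=1$ and $(U_{1N},U_{2N})\to(Q_1(g),Q_2(g))$ in distribution. As the second moments agree, the $U_{jN}^2$ are uniformly integrable. So both expectations in \eqref{two}, computed for $U_{jN}$, converge to their values for $Q_j(g)$.

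Given $s$, choose $N$ so large that $U_j=U_{jN}$ satisfy \eqref{two}. Define $\x_p$ by \eqref{block} with $\pi_1=\pi_2=1/2$ and $p_1=\lceil p/2\rceil$. Its entries have type $(d,1)$. By \eqref{lln} and by Jensen's inequality given $U_1$,
\[\e\big||\x_p|^2/p-1\big|\le C_1s^{2q}+Cp^{-1/2},\qquad\frac1p\,\e|\x_p^\top\Pi_1\x_p-p_1|\ge\frac{p_1}p\,\e|U_1^2-1|\ge\frac s{2C_1}.\]
For $2Cp^{-1/2}\le\delta\le1$, the choice $s=\min\{s_0,(\delta/(2C_1))^{1/(2q)}\}$ proves (2).
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{p}]
Let $g$ be standard normal and $q=d_p-1$. Project $I(g>0)$ and $I(g<0)$ in $L_2$ onto the polynomials in $g$ of degree at most $q$, and normalize the projections to have norm $1$. The resulting $Q_1(g)$ and $Q_2(g)$ tend in $L_2$ to $\sqrt2I(g>0)$ and $\sqrt2I(g<0)$ as $p\to\infty$. Pass to multilinear polynomials $U_j=U_{jN}$ as in the previous proof. That step uses only $\e\eps_1=0$ and $\e\eps_1^2=1$. If $N=N(p)$ is large enough, then
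\[\e\big|(U_1^2+U_2^2)/2-1\big|\to0\qquad\text{and}\qquad\e|U_1^2-1|\to1.\]
The vectors \eqref{block} with $\pi_1=\pi_2=1/2$ have entries of type $(d_p,1)$ and satisfy \eqref{mp} by Lemma \ref{bl}. Since $\e U_1^2=1$, the second relation excludes $U_1^2\pto1$, so (A) fails.
\end{proof}

\end{document}
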